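# Trace-distance bounds for fermionic states: Beyond Gaussianity and beyond the linear regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittel, Mele, Eisert and Leone proved that two free-fermionic states whose correlation matrices differ by $X$ satisfy $\|\rho-\sigma\|_1\le\frac12\|X\|_1$. We strengthen this inequality in two ways. First, we remove the Gaussianity assumption. The bound holds for arbitrary fermionic states, with the same optimal constant, once $4/\pi$ times a norm of the difference of their higher cumulants is added. Second, for free-fermionic states we replace the linear bound by a determinant, $D(X)=\sqrt{\det(I-|X|/2)}$. The smallest fidelity compatible with $X$ is exactly $D(X)$. The smallest value of $1-\frac12\|\rho-\sigma\|_1$ is $D(X)$ times a factor that lies in $[\frac12,1]$ and tends to $1$ as $\|X\|_2\to0$. When the error is spread over many modes, the optimal bound is therefore asymptotically $2(1-e^{-\|X\|_1/4})$. No constant in these bounds depends on the number of modes.

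## I. Introduction

Experiments on fermionic systems measure correlation functions of low order, while guarantees for certification and tomography are stated in trace distance. For free-fermionic (Gaussian) states, Bittel, Mele, Eisert and Leone [1, Theorem 1] connected the two. If $\rho$ and $\sigma$ are Gaussian, possibly mixed, then

$$\|\rho-\sigma\|_1\le \tfrac12\|X\|_1,\qquad X=\Gamma(\rho)-\Gamma(\sigma), \tag{1}$$

where $\Gamma$ denotes the correlation matrix. Single-mode states show that the constant cannot be lowered.

The inequality has two limitations. It needs both states to be Gaussian: the extension in [1] to one non-Gaussian state requires the other to be pure and Gaussian, and costs a square root. It is also empty once $\|X\|_1\ge4$, which already happens when each of $n$ occupation numbers is off by $1/n$. This leaves two questions. *Is Gaussianity needed for a bound like (1)? And how far apart can two Gaussian states really be, given $X$?*

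Theorem 1 answers the first question. Gaussian states are those whose cumulants of order four and higher vanish. We show that (1) only needs these cumulants to be equal in the two states, and that any difference between them enters additively.

Theorem 2 addresses the second. It gives the exact answer for the fidelity. For the trace distance it is asymptotically exact when the error is spread over many modes, and it always determines the gap to perfect distinguishability within a factor of two.

Section II fixes notation and Section III states the bounds. Section IV records a consequence for testing and tomography. Sections V and VI discuss earlier work and open questions. All proofs are in the supplemental material.

## II. Preliminaries

We consider $n$ modes with Majorana operators $\gamma_1,\dots,\gamma_{2n}$ in the Jordan–Wigner representation. We write $c_j=(\gamma_{2j-1}+i\gamma_{2j})/2$, $N_j=c_j^\dagger c_j$ and $Z_j=-i\gamma_{2j-1}\gamma_{2j}=I-2N_j$. All states are *even*, meaning that they commute with the parity operator. We use Schatten norms $\|\cdot\|_p$ and put

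$$T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad \Gamma(\rho)_{ab}=-\tfrac i2\operatorname{tr}\big(\rho[\gamma_a,\gamma_b]\big).$$

Let $\theta_1,\dots,\theta_{2n}$ be the standard generators of the exterior algebra of $\mathbb R^{2n}$. For $S\subseteq[2n]$, let $\gamma_S$ and $\theta_S$ be the products taken in increasing order. The *symbol* of an even Hermitian operator $A$ is

$$\hat A=\sum_{|S|\text{ even}}(-i)^{|S|/2}\operatorname{tr}(A\gamma_S)\,\theta_S .$$

This is a linear bijection onto the even part of the exterior algebra, which is commutative. The symbol of a state has constant term $1$, so its logarithm is a finite series:

$$K(\rho)=\log\hat\rho=K_2(\rho)+K_4(\rho)+\dots+K_{2n}(\rho).$$

The form $K_{2k}$ has degree $2k$. Its coefficients are the *cumulants*, or connected correlation functions, of order $2k$. In particular $K_2=\sum_{a<b}\Gamma_{ab}\theta_a\theta_b$. By Wick's theorem, $\rho$ is Gaussian if and only if $K(\rho)=K_2(\rho)$ [2].

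We measure a form $f$ of degree $q$ by its *mass norm* [3],

$$\|f\|_{\mathrm m}=\min\Big\{\sum_i|w_i|\ :\ f=\sum_i w_i\,u_{i,1}\wedge\dots\wedge u_{i,q},\ \ u_{i,1},\dots,u_{i,q}\text{ orthonormal for each }i\Big\}.$$

For an inhomogeneous form we sum over degrees. The mass norm is at most the $\ell_1$ norm of the coefficients in any orthonormal basis. By Hadamard's inequality, it does not increase under a linear contraction of $\mathbb R^{2n}$. In degree two, $\|\sum_{a<b}X_{ab}\theta_a\theta_b\|_{\mathrm m}=\frac12\|X\|_1$.

The singular values of $X=\Gamma(\rho)-\Gamma(\sigma)$ come in $n$ equal pairs. We denote their values by $2\delta_1,\dots,2\delta_n$, with $\delta_j\in[0,1]$, and define

$$D(X)=\sqrt{\det\big(I-\tfrac12|X|\big)}=\prod_{j=1}^n(1-\delta_j).$$

In this notation, (1) reads $T\le\sum_j\delta_j$.

## III. Perturbation bounds

**Arbitrary fermionic states.** The first result makes no assumption of Gaussianity, purity or rank.

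**Theorem 1 (Cumulant bound).** *For all even states $\rho$ and $\sigma$,*

$$\|\rho-\sigma\|_1\le\frac12\|\Gamma(\rho)-\Gamma(\sigma)\|_1+\frac4\pi\,\Delta,\qquad \Delta=\sum_{k\ge2}\|K_{2k}(\rho)-K_{2k}(\sigma)\|_{\mathrm m}. \tag{2}$$

*If $\Delta<\pi$, the last term may be replaced by $2\tan(\Delta/2)$.*

Gaussian pairs have $\Delta=0$, so (2) contains (1). Many other pairs have $\Delta=0$. If $\rho$ is any even state of full rank and $f$ is a small 2-form, then $e^f\hat\rho$ is the symbol of a state with the same higher cumulants. Thus every such $\rho$ lies in a family of dimension $n(2n-1)$ on which (1) holds unchanged, and the Gaussian states are one of these families.

The constants are essentially optimal at every order. The $k$-mode states $2^{-k}(I\pm wZ^{\otimes k})$ differ only in $K_{2k}$, and they satisfy

$$\|\rho-\sigma\|_1=2|w|=\|K_{2k}(\rho)-K_{2k}(\sigma)\|_{\mathrm m}.$$

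Hence $4/\pi$ cannot be replaced by a number below $1$, and $2\tan(\Delta/2)=\Delta+O(\Delta^3)$ has the optimal leading term.

The proof of (1) in [1] integrates a derivative along a path of Gaussian states. For non-Gaussian states, nothing guarantees that the corresponding path stays positive. We instead apply particle gain to one state and particle loss to the other until their correlation matrices agree. The no-jump operators of the two channels are inverse to each other up to a scalar. We show that such a pair of filters cannot increase the discrimination error. Only the jumps then have a cost, and their total probability is at most $\sum_j\delta_j$.

**Free-fermionic states at any distance.** The second result replaces the sum $\sum_j\delta_j$ by a product.

**Theorem 2 (Determinant bounds).** *Let $\rho$ and $\sigma$ be free-fermionic states and let $X=\Gamma(\rho)-\Gamma(\sigma)$. Then:*

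1. $F(\rho,\sigma)\ge D(X)$.
2. $1-T(\rho,\sigma)\ge\max\{\tfrac12,\ e^{-62\|X\|_2^2}\}\,D(X)$.
3. $T(\rho,\sigma)\le1-e^{-\|X\|_1/4}+92\|X\|_\infty$.
4. *If $\pm i\big(\Gamma(\rho)+\Gamma(\sigma)\big)\le2I-|X|$, then $1-T(\rho,\sigma)\ge D(X)$.*

*Conversely, every real antisymmetric $X$ with $\|X\|_\infty\le2$ arises from a free-fermionic pair with $F=1-T=D(X)$.*

For example, take $\delta_j=\kappa/n$ for all $j$, with $\kappa>0$ fixed. Inequality (1) gives $T\le\kappa$. Theorem 2 shows that the largest possible value of $T$ is

$$1-e^{-\kappa}+O(1/n).$$

At $\kappa=1$, where (1) becomes trivial, the true limit is $1-1/e$. The constants $62$ and $92$ are not optimized.

The condition in part 4 holds when the two correlation matrices commute. It also holds whenever $\|\Gamma(\rho)+\Gamma(\sigma)\|_\infty+\|X\|_\infty\le2$. The difficult case is that of noncommuting states with nearly pure modes, for which we do not prove that the prefactor in part 2 can be dropped.

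The fidelity alone cannot give part 3, since it only yields $T\le\sqrt{1-D(X)}$. Our proof places the gain and loss processes in one Gaussian purification. There we construct a single vector that bounds the error of every measurement from below. This vector is an average of Gaussian vectors, which lets us estimate its norm.

## IV. Property testing and tomography

Say that a state has *order at most $q$* if $K_{2k}=0$ for all $2k>q$. Order two means Gaussian. Products of even states on blocks of $q/2$ modes have order at most $q$, and Gaussian unitaries preserve the order.

**Proposition 1.** *Fix an even $q$, and let $\varepsilon,\eta\in(0,1)$. Let $\rho$ be an unknown state of order at most $q$. Pauli measurements on $O_q(n^{3q}\varepsilon^{-2}\log(2n/\eta))$ single copies and polynomial time suffice, with probability at least $1-\eta$, to do the following.*

1. *Decide whether $\rho$ is Gaussian or is $\varepsilon$-far in trace norm from every Gaussian state, given that one of the two holds.*
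2. *Output a form $\tilde K$ of degree at most $q$ such that the unit-trace Hermitian operator with symbol $e^{\tilde K}$ is $\varepsilon$-close to $\rho$ in trace norm.*

Without a promise, the testing problem needs exponentially many copies [1]. The efficient testers in [1] assume low rank. Bounded order is a different promise, and it allows full rank.

## V. Related works

The closest earlier result is (1). To our knowledge it was the strongest bound for mixed Gaussian states that depends on $X$ alone. Continuity estimates of this kind are used, for instance, in the approximation theorems of [4]. Ref. [1] also proves a Frobenius-norm bound for non-orthogonal pure Gaussian states, which we do not improve.

Other estimates use more information about the two Gaussian states. These include the bounds of Powers and Størmer [5] and Holevo [6], and the exact fidelity formula of Banchi, Giorda and Zanardi [7]. Rubin [8] uses estimates that depend on the occupation spectrum to reach the optimal single-copy tomography rate $\Theta(n^3/\varepsilon^2)$. Collective measurements achieve $O(n^2/\varepsilon^2)$ [9]. Proposition 1 does not compete with these rates at $q=2$.

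Cumulants have long been used in fermionic central limit theorems, which go back to Hudson [10]. The nearest precursor of Theorem 1 that we know is the work of Coffman, Smith and Gao [11]. They use a cumulant expansion to bound the trace distance between an iterated convolution and its Gaussian limit.

For products of Bernoulli distributions, $1-T\ge\prod_j(1-\delta_j)$ follows from the standard coordinatewise coupling. This is the model for Theorem 2. Constant-factor approximations for product distributions and product quantum states appear in [12, 13]. Two Gaussian states, however, need not be products in any common basis of modes.

Our proofs borrow the Grassmann description of Gaussian channels [2], Helstrom's optimal test [14], Uhlmann's comparison of purifications [15] and the Fuchs–Caves operator [16].

## VI. Discussion and open questions

Inequality (1) holds whenever two states share their higher cumulants. For Gaussian states it is the first-order term of a determinant bound that remains informative at large distances.

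Three questions remain.

- We conjecture that $1-T\ge D(X)$ for all Gaussian pairs. By the converse in Theorem 2, this would be optimal for every $X$.
- The best constant in front of $\Delta$ in (2) lies between $1$ and $4/\pi$, and we do not know its value.
- It would be useful to replace the mass norm by an efficiently computable one, such as the largest trace norm among the matrix reshapings of a cumulant tensor.

---

# Supplemental material

## S1. Preliminaries

Every $O\in\mathrm O(2n)$ is implemented by a Gaussian unitary, which acts on symbols by the induced orthogonal automorphism of the exterior algebra. All our statements are invariant under this action. We therefore assume the normal form

$$X=\bigoplus_{j=1}^n2\delta_j\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\text{so that}\qquad \operatorname{tr}(\sigma N_j)-\operatorname{tr}(\rho N_j)=\delta_j. \tag{S1}$$

We put

$$\kappa=\sum_j\delta_j=\tfrac14\|X\|_1,\qquad v=\sum_j\delta_j^2=\tfrac18\|X\|_2^2,\qquad \delta_{\max}=\max_j\delta_j=\tfrac12\|X\|_\infty .$$

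We use four standard facts about Gaussian states [1, 2, 7].

**(F1) Wick's theorem.** Let $x_1,\dots,x_{2r}$ be complex linear combinations of Majorana operators. Let $W$ be the antisymmetric matrix with $W_{ab}=\langle x_ax_b\rangle$ for $a<b$, in a given Gaussian state. Then $\langle x_1\cdots x_{2r}\rangle=\operatorname{Pf}W$. Summing over subsets of consecutive pairs gives

$$\Big\langle\prod_{i=1}^r(1-t\,x_{2i-1}x_{2i})\Big\rangle=\operatorname{Pf}(J-tW),\qquad J=\bigoplus_{i=1}^r\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

**(F2) Overlaps.** For Gaussian $\rho$ and $\tau$, $\operatorname{tr}(\rho\tau)=2^{-n}\det\big(I-\Gamma(\rho)\Gamma(\tau)\big)^{1/2}$.

**(F3) The Gaussian cone.** The positive multiples of full-rank Gaussian states are exactly the positive definite even operators $g$ for which $x\mapsto gxg^{-1}$ preserves the complex span of the Majorana operators. This set is closed under real powers and under $(g,h)\mapsto ghg$.

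**(F4) Purifications.** Every Gaussian state has a Gaussian purification with $n$ additional modes. Two Gaussian purifications with equally many additional modes have the same correlation matrix after an orthogonal change of the additional Majorana operators.

To see the second statement, write a pure correlation matrix as $\begin{pmatrix}\Gamma&B\\-B^T&\Gamma_E\end{pmatrix}$. The identity $BB^T=I+\Gamma^2$ fixes $B$ up to an orthogonal change. Then $\Gamma B+B\Gamma_E=0$ fixes $\Gamma_E$ on the range of $B^T$. On $\ker B$, the matrix $\Gamma_E$ is an orthogonal complex structure, and all of these are orthogonally equivalent.

We also use two general inequalities. The first is $T\le\sqrt{1-F}$ [17]. The second is the bounded-differences inequality [18]: if changing the $i$th of several independent variables changes a real function $f$ by at most $b_i$, then

$$\mathbb E\,e^{f}\le\exp\Big(\mathbb Ef+\tfrac18\sum_ib_i^2\Big). \tag{S2}$$

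For positive semidefinite $a$ and $b$, define the discrimination error

$$\operatorname{err}(a,b)=\min_{0\le P\le I}\big[\operatorname{tr}(Pa)+\operatorname{tr}((I-P)b)\big].$$

The minimum is attained at the projector onto the positive part of $b-a$ [14]. The error is monotone in each argument, and $\operatorname{err}(\rho,\sigma)=1-T(\rho,\sigma)$ for states.

## S2. General lemmas

For an even form $f$ and an even Hermitian operator $A$, let $f\cdot A$ be the operator with symbol $f\hat A$.

**Lemma 1 (Multiplication of symbols).** $\|f\cdot A\|_1\le\|f\|_{\mathrm m}\|A\|_1$.

*Proof.* By the triangle inequality and Gaussian covariance, it suffices to take $f=\theta_1\cdots\theta_{2k}$.

Consider an even monomial $(-i)^{|S|/2}\gamma_S$. If $S$ meets $[2k]$, then multiplication by $f$ annihilates it, and so does the partial trace over the first $k$ qubits. Otherwise the monomial has the form $I^{\otimes k}\otimes B$, and multiplication by $f$ sends it to $Z^{\otimes k}\otimes B$. Hence

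$$f\cdot A=2^{-k}Z^{\otimes k}\otimes\operatorname{tr}_{1,\dots,k}A .$$

The trace norm of this operator is $\|\operatorname{tr}_{1,\dots,k}A\|_1\le\|A\|_1$. ∎

**Lemma 2 (Opposite filters).** *Let $A_+$ and $A_-$ be positive definite contractions whose product is a multiple of $I$. For all $a,b\ge0$,*

$$\operatorname{err}(A_+aA_+,\,A_-bA_-)\le\operatorname{err}(a,b).$$

*Proof.* Write $A_\pm=e^{-H_\pm}$. Then $H_\pm\ge0$, and $H_++H_-$ is a multiple of $I$. Put

$$a_t=e^{-tH_+}ae^{-tH_+},\qquad b_t=e^{-tH_-}be^{-tH_-},\qquad g(t)=\operatorname{err}(a_t,b_t).$$

The function $g$ is Lipschitz on $[0,1]$, so it suffices to show that $g'(t)\le0$ wherever the derivative exists.

Fix such a $t\in(0,1)$. Let $P$ project onto the positive part of $b_t-a_t$, and let $P^\perp=I-P$. The smooth function $u\mapsto\operatorname{tr}(Pa_u)+\operatorname{tr}(P^\perp b_u)$ lies above $g$ and touches it at $t$. Therefore

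$$-\tfrac12g'(t)=\operatorname{Re}\operatorname{tr}(PH_+a_t)+\operatorname{Re}\operatorname{tr}(P^\perp H_-b_t).$$

Insert $P+P^\perp$ after $H_\pm$. We have $P^\perp H_-P=-P^\perp H_+P$. We also have $Pb_tP^\perp=Pa_tP^\perp$, because $P$ commutes with $b_t-a_t$. Consequently

$$\operatorname{tr}(P^\perp H_-Pb_t)=-\overline{\operatorname{tr}(PH_+P^\perp a_t)},$$

and these two terms cancel in the real part. What remains is

$$-\tfrac12g'(t)=\operatorname{tr}(PH_+Pa_t)+\operatorname{tr}(P^\perp H_-P^\perp b_t)\ge0 .\qquad∎$$

We next define gain and loss channels with parameters $p_1,\dots,p_n\in[0,1)$. Set

$$A_{+,j}=N_j+\sqrt{1-p_j}\,(I-N_j),\qquad A_{-,j}=(I-N_j)+\sqrt{1-p_j}\,N_j,\qquad A_\pm=\prod_jA_{\pm,j}.$$

Let $\mathcal N_+$ be the composition over $j$ of the channels with Kraus operators $\{A_{+,j},\sqrt{p_j}\,c_j^\dagger\}$. Define $\mathcal N_-$ in the same way from $\{A_{-,j},\sqrt{p_j}\,c_j\}$. For every state $\tau$ we have

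$$\mathcal N_\pm(\tau)\ge A_\pm\tau A_\pm,\qquad A_+A_-=\prod_j\sqrt{1-p_j}\;I. \tag{S3}$$

Since the $N_j$ commute, the union bound gives

$$I-A_+^2\le\sum_jp_j(I-N_j),\qquad I-A_-^2\le\sum_jp_jN_j. \tag{S4}$$

**Lemma 3 (Cumulants under gain and loss).** *Let $R$ be the automorphism of the exterior algebra that multiplies $\theta_{2j-1}$ and $\theta_{2j}$ by $\sqrt{1-p_j}$ for each $j$. For every even state $\tau$,*

$$K(\mathcal N_\pm(\tau))=RK(\tau)\mp\sum_jp_j\,\theta_{2j-1}\theta_{2j}.$$

*Proof.* Consider the $j$th channel in the Heisenberg picture. Up to a phase, an even monomial is $gh$, where $g\in\{I,\gamma_{2j-1},\gamma_{2j},Z_j\}$ and $h$ involves only other modes.

- If $g=I$, the monomial is fixed.
- If $g$ is a Majorana operator, then $c_jgc_j^\dagger=c_j^\dagger gc_j=0$ and $A_{\pm,j}gA_{\pm,j}=\sqrt{1-p_j}\,g$. The monomial is multiplied by $\sqrt{1-p_j}$.
- If $g=Z_j$, the monomial becomes $\big((1-p_j)Z_j\mp p_j\big)h$.

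So the channel rescales the two generators in the symbol and then multiplies the result by $1\mp p_j\theta_{2j-1}\theta_{2j}=\exp(\mp p_j\theta_{2j-1}\theta_{2j})$. Compose over $j$ and take logarithms. ∎

**Lemma 4 (A determinant inequality).** *Let $a,b,k$ be Hermitian matrices of operator norm less than $1$, and put $d=(a-b)/2$. Then*

$$|\det(I+ka)\det(I-kb)|\ge\det(I-k^2)\det(I-|d|).$$

*Proof.* By continuity we may assume that $k$ is invertible. With $x=k^{-1}$, the claim becomes

$$|\det(x+a)\det(x-b)|\ge\det(x^2-I)\det(I-|d|). \tag{S5}$$

For $p\ge0$, the ratio $\det(w+p)/\det w=\det(I+p^{1/2}w^{-1}p^{1/2})$ is nonincreasing in $w>0$.

Suppose first that $x>I$, and put $u=x-I$. Then $x+a=u+(I+a)$ and $x-b=u+(I-b)$. The monotonicity just noted gives

$$\det(x+a)\det(x-b)\ge\det u\,\det(u+2I+2d)\ge\det u\,\det(u+2I-2|d|).$$

Apply it again with $p=2|d|$, comparing $w=u+2I-2|d|$ with $w=2I-2|d|$. This gives

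$$\det(u+2I-2|d|)\ge\det(u+2I)\det(I-|d|).$$

Since $u(u+2I)=x^2-I$, we obtain (S5). The case $x<-I$ follows by negating $x$, $a$ and $b$.

In general, split the space into the positive and negative spectral subspaces of $x$. Both $x+a$ and $x-b$ then have the block form $\begin{pmatrix}p&r\\r^\dagger&-s\end{pmatrix}$ with $p,s>0$. The absolute determinant of such a matrix is

$$\det p\,\det(s+r^\dagger p^{-1}r)\ge\det p\,\det s .$$

Apply the two definite cases to the diagonal blocks. This proves (S5) with $d$ replaced by its block-diagonal part $d'$. The eigenvalues of $d'$ are majorized by those of $d$, and $t\mapsto-\log(1-|t|)$ is convex on $(-1,1)$. Hence $\det(I-|d'|)\ge\det(I-|d|)$. ∎

## S3. Trace-distance bound for arbitrary states

*Proof of Theorem 1.* Work in the normal form (S1) and choose

$$p_j=\frac{\delta_j}{1+\delta_j}.$$

Put

$$\rho_1=\mathcal N_+(\rho),\qquad\sigma_1=\mathcal N_-(\sigma),\qquad\rho_0=A_+\rho A_+,\qquad\sigma_0=A_-\sigma A_- .$$

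By (S3) and Lemma 2,

$$1-T(\rho,\sigma)\ge\operatorname{err}(\rho_0,\sigma_0). \tag{S6}$$

Since $\rho_0\le\rho_1$ and $\sigma_0\le\sigma_1$, we have

$$\operatorname{err}(\rho_0,\sigma_0)\ge\operatorname{err}(\rho_1,\sigma_1)-(1-\operatorname{tr}\rho_0)-(1-\operatorname{tr}\sigma_0).$$

By (S4) and (S1), the two subtracted terms add up to at most

$$\sum_jp_j\big(1-\operatorname{tr}(\rho N_j)+\operatorname{tr}(\sigma N_j)\big)=\sum_jp_j(1+\delta_j)=\kappa .$$

Therefore

$$\|\rho-\sigma\|_1\le\tfrac12\|X\|_1+\|\rho_1-\sigma_1\|_1. \tag{S7}$$

Let $f=K(\rho_1)-K(\sigma_1)$. By Lemma 3, its part of degree two is

$$\sum_j\big(2\delta_j(1-p_j)-2p_j\big)\theta_{2j-1}\theta_{2j}=0 .$$

Hence $f=R\sum_{k\ge2}\big(K_{2k}(\rho)-K_{2k}(\sigma)\big)$. Since $R$ is induced by a contraction, $\|f\|_{\mathrm m}\le\Delta$.

From $\hat\rho_1=e^f\hat\sigma_1$ we obtain

$$\hat\rho_1-\hat\sigma_1=\tanh(f/2)\,(\hat\rho_1+\hat\sigma_1),$$

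where the series terminates because $f$ is nilpotent. The absolute values of the Taylor coefficients of $\tanh$ are the coefficients of $\tan$. Applying Lemma 1 repeatedly to each power of $f$ gives

$$\|\rho_1-\sigma_1\|_1\le2\tan(\Delta/2)\qquad\text{for }\Delta<\pi .$$

If $\Delta\le\pi/2$, convexity bounds the right-hand side by $4\Delta/\pi$. If $\Delta\ge\pi/2$, then $\|\rho_1-\sigma_1\|_1\le2\le4\Delta/\pi$. Insert these bounds into (S7). ∎

## S4. Determinant bounds for free-fermionic states

We first prove the estimate behind parts 2 and 3 of Theorem 2.

**Proposition 2.** *If $\rho$ and $\sigma$ are Gaussian and $\delta_{\max}\le1/16$, then $1-T(\rho,\sigma)\ge\exp(-\kappa-496v)$.*

*Proof.* Keep the notation of Section S3. Now $f=0$, so $\rho_1=\sigma_1$. For $j\in[n]$ and $\alpha\in[2n]$, put

$$d_j=c_j^\dagger,\qquad d_{n+j}=c_j,\qquad\delta_{n+j}=\delta_j,\qquad\ell_\alpha=\sqrt{\delta_\alpha}\,d_\alpha .$$

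**Step 1: a common purification.** Take a Gaussian purification of $\rho$, and adjoin $n$ empty modes with annihilation operators $e_1,\dots,e_n$. Call the resulting vector $\Omega_\rho$. Apply the Gaussian unitaries $\exp\big(\vartheta_j(e_j^\dagger d_j-d_j^\dagger e_j)\big)$ with $\vartheta_j=\arctan\sqrt{\delta_j}$. The result is the Gaussian unit vector

$$\Omega=\prod_{j=1}^n(1+e_j^\dagger\ell_j)\,A_+\Omega_\rho .$$

It purifies $\rho_1$, because $\ell_jA_{+,j}=\sqrt{p_j}\,c_j^\dagger$. It satisfies $e_j\Omega=\ell_j\Omega$, because $\ell_j^2=0$. If $\Pi_+$ projects onto the vacuum of $e_1,\dots,e_n$, then $\Pi_+\Omega=A_+\Omega_\rho$, which purifies $\rho_0$.

The same construction with $\sigma$, $A_-$ and $d_{n+j}$ gives a Gaussian purification of $\sigma_1=\rho_1$. By (F4), we can realize its $n$ adjoined modes as linear combinations $e_{n+1},\dots,e_{2n}$ of the environment Majorana operators of $\Omega$, with the same joint moments with the system. Let $\Pi_-$ project onto the vacuum of these modes.

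Write $h_\alpha=e_\alpha^\dagger\ell_\alpha$, so that $h_\alpha^2=0$. We now have

$$e_\alpha\Omega=\ell_\alpha\Omega\quad(\alpha\in[2n]),\qquad\Pi_+\Omega=\prod_j(1-h_j)\Omega,\qquad\Pi_-\Omega=\prod_j(1-h_{n+j})\Omega. \tag{S8}$$

The last two vectors purify $\rho_0$ and $\sigma_0$, respectively.

The operators $e_\alpha,e_\alpha^\dagger$ anticommute with all $\ell_\beta,\ell_\beta^\dagger$. The scalar $\{e_\alpha-\ell_\alpha,e_\beta-\ell_\beta\}$ annihilates $\Omega$, so it is zero. Hence

$$\{e_\alpha,e_\beta\}=-\{\ell_\alpha,\ell_\beta\}=0\qquad\text{unless }|\alpha-\beta|=n. \tag{S9}$$

In particular, $h_\alpha$ and $h_\beta$ commute unless $|\alpha-\beta|=n$.

**Step 2: one vector for all tests.** Define

$$\Xi=\prod_{j=1}^n(1-h_j-h_{n+j})\,\Omega,\qquad\mu=\langle\Pi_+\Omega,\Pi_-\Omega\rangle .$$

In the expansion of this product, any factor $h_\alpha$ can be moved to the far left. Since $\Pi_+h_j=0$ and $\Pi_-h_{n+j}=0$, equation (S8) gives

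$$\Pi_+\Xi=\Pi_+\Pi_-\Omega,\qquad\Pi_-\Xi=\Pi_-\Pi_+\Omega .$$

Let $P$ be the optimal projector for $\operatorname{err}(\rho_0,\sigma_0)$. It is an even system operator, so it commutes with $\Pi_\pm$. Therefore

$$\mu=\langle P\Pi_+\Omega,P\Xi\rangle+\langle P^\perp\Xi,P^\perp\Pi_-\Omega\rangle .$$

By Cauchy–Schwarz, $|\mu|^2\le\operatorname{err}(\rho_0,\sigma_0)\,\|\Xi\|^2$. Together with (S6), this gives

$$|\mu|^2\le\big(1-T(\rho,\sigma)\big)\,\|\Xi\|^2. \tag{S10}$$

Call $S\subset[2n]$ a *transversal* if it contains exactly one of $j$ and $n+j$ for every $j$. Put $\Psi_{S,t}=\prod_{\alpha\in S}(1-th_\alpha)\Omega$. Then

$$\mu=\langle\Psi_{[n],1},\Psi_{n+[n],1}\rangle,\qquad\Xi=\mathbb E_S\,\Psi_{S,2}, \tag{S11}$$

where the expectation is over a uniformly random transversal.

**Step 3: the overlaps.** Write $\langle\cdot\rangle$ for expectation in $\Omega$, and define the $2n\times2n$ Hermitian matrices

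$$Y_{\alpha\beta}=\{e_\alpha,e_\beta^\dagger\},\qquad Q_{\alpha\beta}=\langle d_\alpha^\dagger d_\beta\rangle,\qquad C_{\alpha\beta}=\langle\ell_\alpha^\dagger\ell_\beta\rangle=\sqrt{\delta_\alpha\delta_\beta}\,Q_{\alpha\beta}.$$

The anticommutation relations give $0\le Q\le I$ and $\operatorname{tr}C=\kappa$. The matrix $Y$ is a Gram matrix of the form $\begin{pmatrix}I&y\\y^\dagger&I\end{pmatrix}$. Thus

$$\|y\|_\infty\le1,\qquad\|Y\|_\infty\le2,\qquad\sum_\beta|Y_{\alpha\beta}|^2\le2\quad\text{for every }\alpha .$$

Fix transversals $S,S'$ and let

$$G=\langle\Psi_{S,t},\Psi_{S',t}\rangle=\Big\langle\prod_{\alpha\in S}(1-t\,\ell_\alpha^\dagger e_\alpha)\prod_{\beta\in S'}(1-t\,e_\beta^\dagger\ell_\beta)\Big\rangle .$$

By (F1), $G^2=\det(J-tW)=\det(I+tJW)$. We arrange the rows and columns in four blocks of size $n$, each ordered by mode:

$$(\ell_\alpha^\dagger)_{\alpha\in S},\qquad(e_\alpha)_{\alpha\in S},\qquad(e_\beta^\dagger)_{\beta\in S'},\qquad(\ell_\beta)_{\beta\in S'}.$$

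Then $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}\oplus\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. By (S9), all operators in the first two blocks anticommute, and so do all operators in the last two. Within each half, $W_{ab}=\langle x_ax_b\rangle$ therefore holds regardless of the order of $a$ and $b$.

Let $\lambda$ stand for any $\ell_\beta$ or $\ell_\beta^\dagger$. Equation (S8) gives

$$\langle\lambda e_\alpha\rangle=-\langle e_\alpha\lambda\rangle=\langle\lambda\ell_\alpha\rangle,\qquad\langle e_\alpha^\dagger\lambda\rangle=-\langle\lambda e_\alpha^\dagger\rangle=\langle\ell_\alpha^\dagger\lambda\rangle,$$

$$\langle e_\alpha e_\beta\rangle=-\langle\ell_\beta\ell_\alpha\rangle,\qquad\langle e_\alpha^\dagger e_\beta^\dagger\rangle=-\langle\ell_\beta^\dagger\ell_\alpha^\dagger\rangle,\qquad\langle e_\alpha e_\beta^\dagger\rangle=Y_{\alpha\beta}-\langle\ell_\beta^\dagger\ell_\alpha\rangle .$$

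Hence $W=W_0+W_1$, with the following structure.

- The only nonzero blocks of $W_0$ are the submatrix $Y_{SS'}$ in position $(2,3)$ and $-Y_{SS'}^T$ in position $(3,2)$.
- Each of the sixteen blocks of $W_1$ is, up to sign and transposition, a submatrix of $C$ whose rows and columns are indexed by transversals. Here we use $\ell_\alpha^\dagger=\ell_{\alpha\pm n}$.

Each block of $W_1$ thus equals $\operatorname{diag}(\sqrt{\delta_j})\,V\operatorname{diag}(\sqrt{\delta_j})$ for some contraction $V$. By Hölder's inequality, its Frobenius norm is at most $\sqrt v$ and its operator norm is at most $\delta_{\max}$. So

$$\|W_1\|_2\le4\sqrt v,\qquad\|W_1\|_\infty\le4\delta_{\max}.$$

Put $B=tJW_0$ and $E=tJW_1$. The only nonzero blocks of $B$ are $B_{13}=tY_{SS'}$ and $B_{42}=tY_{SS'}^T$. Thus $B^2=0$, $\det(I+B)=1$ and $(I+B)^{-1}=I-B$. It follows that

$$G^2=\det(I+M),\qquad M=(I-B)E,$$

with

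$$\|M\|_2\le4t\big(1+t\|Y_{SS'}\|_\infty\big)\sqrt v,\qquad\|M\|_\infty\le4t\big(1+t\|Y_{SS'}\|_\infty\big)\delta_{\max}. \tag{S12}$$

We have $\operatorname{tr}E=-2t\sum_{\alpha\in S}C_{\alpha\alpha}-2t\sum_{\beta\in S'}C_{\beta\beta}$. We also have $E_{31}=-tC_{SS'}^T$ and $E_{24}=-tC_{SS'}$. Define the real symmetric matrix $H_{\alpha\beta}=\operatorname{Re}(Y_{\alpha\beta}C_{\alpha\beta})$, whose diagonal is that of $C$. Then $\operatorname{Re}\operatorname{tr}M=2L_t(S,S')$, where

$$L_t(S,S')=-t\sum_{\alpha\in S}H_{\alpha\alpha}-t\sum_{\beta\in S'}H_{\beta\beta}+t^2\sum_{\alpha\in S,\ \beta\in S'}H_{\alpha\beta}.$$

For every complex $z$ we have $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. For $|z|\le\frac12$ we also have $|1+z|\ge\exp(\operatorname{Re}z-|z|^2)$. Apply these bounds to the eigenvalues of $M$, whose squared moduli add up to at most $\|M\|_2^2$. This gives

$$|G|\le\exp\big(L_t+\tfrac14\|M\|_2^2\big), \tag{S13}$$

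$$|G|^2\ge\exp\big(2L_t-\|M\|_2^2\big)\qquad\text{if }\|M\|_\infty\le\tfrac12. \tag{S14}$$

**Step 4: a lower bound on $|\mu|$.** Let $\zeta=\sum_{i,j\in[n]}H_{i,n+j}$. Take $t=1$, $S=[n]$ and $S'=n+[n]$. Then $Y_{SS'}=y$ and $L_1=-\kappa+\zeta$. By (S12), $\|M\|_2^2\le64v$ and $\|M\|_\infty\le8\delta_{\max}\le\frac12$. So (S14) gives

$$|\mu|^2\ge\exp(-2\kappa+2\zeta-64v). \tag{S15}$$

**Step 5: an upper bound on $\|\Xi\|$.** For $t=2$, (S12) gives $\|M\|_2^2\le1600v$. By (S11) and (S13),

$$\|\Xi\|^2\le e^{400v}\,\mathbb E\,e^{L_2(S,S')},$$

where $S$ and $S'$ are independent uniformly random transversals. Since both diagonal blocks of $Y$ are the identity,

$$\mathbb EL_2=-2\kappa+\sum_{\alpha,\beta}H_{\alpha\beta}=-\kappa+2\zeta .$$

Put $r_\alpha=\sum_\beta|H_{\alpha\beta}|$. An element $\alpha\in S$ contributes $-2H_{\alpha\alpha}+4\sum_{\beta\in S'}H_{\alpha\beta}$ to $L_2$, which is at most $4r_\alpha$ in absolute value. Switching the $j$th choice in $S$, or in $S'$, therefore changes $L_2$ by at most $4(r_j+r_{n+j})$.

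By Cauchy–Schwarz and $\sum_\beta|Q_{\alpha\beta}|^2\le1$,

$$\sum_\alpha r_\alpha^2\le\sum_{\alpha,\beta}|Y_{\alpha\beta}|^2\delta_\alpha\delta_\beta\le\sum_{\alpha,\beta}|Y_{\alpha\beta}|^2\delta_\alpha^2\le2\sum_{\alpha=1}^{2n}\delta_\alpha^2=4v .$$

The squares of the $2n$ difference bounds thus add up to at most $64\sum_\alpha r_\alpha^2\le256v$. By (S2), $\mathbb Ee^{L_2}\le\exp(\mathbb EL_2+32v)$. Hence

$$\|\Xi\|^2\le\exp(-\kappa+2\zeta+432v). \tag{S16}$$

Insert (S15) and (S16) into (S10). The state-dependent term $\zeta$ cancels, leaving $1-T\ge\exp(-\kappa-496v)$. ∎

*Proof of Theorem 2.*

**Part 1.** By continuity, we may assume that both states have full rank. Let

$$g=\rho^{-1/2}(\rho^{1/2}\sigma\rho^{1/2})^{1/2}\rho^{-1/2}.$$

Then $g\rho g=\sigma$ and $\operatorname{tr}(\rho g)=\sqrt F$, so $F=\operatorname{tr}(\rho g)\operatorname{tr}(\sigma g^{-1})$. This product is unchanged when $g$ is rescaled. By (F3), we may therefore take $g=2^n\tau$ with $\tau$ a full-rank Gaussian state.

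Put $k=i\Gamma(\tau)$, $a=i\Gamma(\rho)$ and $b=i\Gamma(\sigma)$. In the normal form of $\tau$ we have $g=\prod_j(I+k_jZ_j)$. Hence $g^{-1}=2^n\tau'/\det(I-k^2)^{1/2}$, where $\tau'$ is the Gaussian state with $\Gamma(\tau')=-\Gamma(\tau)$. By (F2) and Lemma 4,

$$F^2=\frac{\det(I+ka)\det(I-kb)}{\det(I-k^2)}\ge\det\big(I-\tfrac12|X|\big)=D(X)^2 .$$

**Part 2.** Part 1 gives $1-T\ge1-\sqrt{1-F}\ge F/2\ge D(X)/2$. Note that $496v=62\|X\|_2^2$.

If $\delta_{\max}\le1/16$, the remaining bound follows from Proposition 2 and $e^{-\kappa}\ge D(X)$. If $\delta_{\max}>1/16$, then $e^{-496v}<e^{-496/256}<\frac12$, and there is nothing more to prove.

**Part 3.** If $\delta_{\max}>1/16$, then $92\|X\|_\infty>1$ and the claim is trivial. Otherwise, Proposition 2 and $v\le\delta_{\max}\kappa$ give

$$1-T\ge e^{-\kappa}-496\,\delta_{\max}\,\kappa e^{-\kappa}\ge e^{-\kappa}-\frac{248}{e}\|X\|_\infty\ge e^{-\kappa}-92\|X\|_\infty .$$

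**Part 4.** We may assume that $D(X)>0$. The hypothesis says that

$$\big(I-\tfrac12|X|\big)^{-1/2}\;\frac{\Gamma(\rho)+\Gamma(\sigma)}2\;\big(I-\tfrac12|X|\big)^{-1/2}$$

has operator norm at most $1$. This matrix is real and antisymmetric, so it is the correlation matrix of a Gaussian state $\omega$.

Now use the gain and loss channels with $p_j=\delta_j$. Lemma 3 gives $\rho=\mathcal N_-(\omega)$ and $\sigma=\mathcal N_+(\omega)$. By (S3) and Lemma 2,

$$1-T\ge\operatorname{err}(A_-\omega A_-,\,A_+\omega A_+)\ge\operatorname{err}\big(D(X)\,\omega,\,D(X)\,\omega\big)=D(X).$$

**Converse.** In the normal form (S1), take $\rho=|0^n\rangle\langle0^n|$ and $\sigma=\bigotimes_j\operatorname{diag}(1-\delta_j,\delta_j)$. Their correlation matrices differ by $X$, and $F=1-T=\prod_j(1-\delta_j)$. ∎

## S5. Property testing and tomography

*Proof of Proposition 1.* There are at most $(2n)^q$ nontrivial even Hermitian monomials of degree at most $q$, and each is a Pauli operator up to sign. Each cumulant of order at most $q$ is a fixed polynomial in their expectations. On arguments in $[-1,1]$, it is Lipschitz for the maximum norm with a constant $b_q$ that depends only on $q$.

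Estimate every expectation to accuracy $\varepsilon/(4b_q(2n)^q)$. By Hoeffding's inequality and a union bound, the stated number of copies suffices. Evaluating the polynomials gives a form $\tilde K$ with

$$\|\tilde K-K(\rho)\|_{\mathrm m}\le\|\tilde K-K(\rho)\|_{\ell_1}\le\varepsilon/4 .$$

For testing, let $s$ be the $\ell_1$ norm of the part of $\tilde K$ of degree at least four. If $\rho$ is Gaussian, then $s\le\varepsilon/4$. If $\rho$ is $\varepsilon$-far from every Gaussian state, apply Theorem 1 to $\rho$ and the Gaussian state with the same correlation matrix. This gives $\Delta\ge\pi\varepsilon/4$, so $s\ge(\pi-1)\varepsilon/4>\varepsilon/2$. Comparing $s$ with $\varepsilon/2$ decides between the two cases.

For tomography, the operator with symbol $e^{\tilde K}$ is $e^{\tilde K-K(\rho)}\cdot\rho$. By Lemma 1, its distance from $\rho$ in trace norm is at most $e^{\varepsilon/4}-1\le\varepsilon$. ∎
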